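# The Price of Ignoring Content for the Average Age of Changed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of changed information (AoCI) falls only when a delivered update differs from its predecessor. Existing policies minimize it by reacting to the content of the updates. We ask how much this reaction gains over the best schedule that knows the source statistics but never reads the content. We consider an irreducible aperiodic Markov source, a memoryless erasure channel, and decisions based on what the destination has received. The objective is the average AoCI plus the update cost. For two-state sources, ignoring content multiplies the minimum cost by at most 2, and this constant is sharp. For three-state sources the factor is bounded by an absolute constant. From four states on it is unbounded: for a fixed channel, its worst case grows as the fourth root of the update cost. We also prove a lower bound for all content-blind policies. Periodic updating attains it over a reliable channel when the source is reversible with nonnegative eigenvalues.

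## I. Introduction

A status update system must keep its destination informed without transmitting too often. The age of information (AoI) [1] measures how old the newest delivered sample is, whether or not that sample says anything new. Lin, Wang, Xu, Sun and Chen [2] therefore introduced the age of changed information (AoCI), which is reset only by an update with different content. They minimized the AoCI plus an update cost for an equiprobable binary source. The journal version [3] treats multi-state sources with a uniform stationary distribution and gives structural results under a condition on the return probabilities. Both papers report gains over the zero-wait policy.

Zero-wait, however, ignores the update cost as well as the content. So how much of the gain actually requires reading the content? Related comparisons have been made for other metrics. Feng and Yang [4] showed that, for stationary Markov sources and state-independent policies, the delay in detecting changes is proportional to the AoI. Champati, Skoglund and Gross [5] compared optimal and periodic sampling numerically under an age penalty. Liyanaarachchi, Ulukus and Akar [6] optimized state-dependent query rates by policy iteration. For the AoCI, we know of no earlier bound on the ratio between the best content-blind and content-aware costs. This ratio is an adaptivity gap in the spirit of [7].

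We determine the alphabet sizes for which the ratio is bounded, for irreducible aperiodic Markov sources and the channel of [2]. Its supremum is exactly 2 for two states, finite for three states, and infinite for four or more. In the last case we find the exact order of growth in the update cost. For each nonnegatively correlated binary source, we also find the limit of the ratio at high update cost. This limit is $\sqrt{3/2}$ for the source solved in [2].

Section II defines the model. Section III states the results, Section IV evaluates them numerically, and Section V concludes. Proofs are in the Appendix.

## II. System Overview

### A. System Model

The source $\{X_t\}$ is a stationary, irreducible and aperiodic Markov chain with $M\ge2$ states, transition matrix $P$ and stationary distribution $\varphi$. Write
$$r_i(g)=(P^g)_{ii},\qquad f_i=1-P_{ii},\qquad A=\sum_i\varphi_i/f_i .$$
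In slot $t\ge1$ the sensor either idles ($a_t=0$) or sends $X_t$ at cost $C_u\ge0$ ($a_t=1$). Each update is delivered within its slot with probability $p_s\in(0,1]$, independently of everything else. Acknowledgements are immediate, and lost updates are discarded. The number of slots from one delivery to the next is called a *gap*.

### B. Freshness Metric

A delivery is a *change* if its content differs from that of the preceding delivery. By convention, $X_0$ is delivered in slot 0 and is a change. The AoI $\delta_t$ is the time since the last delivery before slot $t$. The AoCI $\Delta_t$ is the time since the last change before slot $t$. Thus $\Delta_{t+1}=1$ after a change in slot $t$, and $\Delta_{t+1}=\Delta_t+1$ otherwise. A *cycle* of $L$ slots from one change to the next accumulates AoCI $L(L+1)/2$.

### C. Problem Formulation

A policy $\pi$ chooses $a_t$ from past actions, acknowledgements, delivered contents and private randomness. This matches the setting of [3], where the destination makes the decisions, and includes the policies of [2]. The contents of lost updates are not available. For a weight $\omega>0$, the total average cost is
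$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Delta_t+\omega C_ua_t].$$

A policy is *content-blind* if it does not use the delivered contents. It may use all acknowledgements and may be tuned to $P$, $p_s$ and $\omega C_u$. Its delivery slots are independent of the source. Let $J^*$ be the infimum of $J$ over all policies, and $J_b$ the infimum over content-blind policies. The *price of ignoring content* is $J_b/J^*$.

Put $w=1/p_s$ and $c=\omega C_uw$, so that $c$ is the mean cost of one delivery. For a policy of finite cost, choose a sequence of horizons along which the expected average AoCI and the expected number of deliveries per slot both converge. We call the limit $(\bar\Delta,\lambda)$ an *operating point*. It satisfies $\lambda\le p_s$ and $J(\pi)\ge\bar\Delta+c\lambda$.

## III. Updating Policy Design

### A. Characterization of Content-Blind Policies

We begin with two elementary bounds that hold for every policy.

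**Lemma 1.** *Every operating point satisfies $\bar\Delta\ge 1/(2\lambda)$ and $\bar\Delta\ge A/2$. Hence $J^*\ge\max\{\sqrt{2c},A/2\}$.*

*Proof:* See Appendix A. ∎

We use two standard content-blind families. An *AoI-threshold policy* idles for $k$ slots after each delivery and then updates until it succeeds. We allow $k$ to be drawn afresh each time from two values. A *Bernoulli policy* updates independently in each slot with a fixed probability. The next lemma covers both.

**Lemma 2.** *Suppose that the gaps are i.i.d. copies of $G$, independent of the source, with $\mathbb EG^2<\infty$. Put $h=\mathbb EG$ and $\bar q_i=1-\mathbb E r_i(G)$. Then*
$$J=\frac12+\frac{\mathbb EG^2}{2h}+\sum_i\varphi_i\frac{\mathbb E[Gr_i(G)]}{\bar q_i}+\frac ch.\tag{1}$$

*Proof:* See Appendix B. ∎

A general content-blind policy can use bursts and dependent gaps. To bound all such policies at once, define
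$$\psi_i(g)=\frac{1-r_i(g)}{1+r_i(g)}.$$

**Theorem 3.** *Let $b_i,b_i'\ge0$ satisfy $\psi_i(g)\le b_i+b_i'g$ for all integers $g\ge1$. Every operating point of a content-blind policy satisfies*
$$\bar\Delta\ge\frac12+\sum_i\frac{\varphi_i}{2(b_i\lambda+b_i')}.\tag{2}$$
*Suppose further that $p_s=1$, that $P$ is reversible with nonnegative eigenvalues, and that $h$ is a positive integer. Then updating every $h$ slots minimizes the average AoCI among content-blind policies with update rate at most $1/h$. The minimum is $\frac12+\frac h2\sum_i\varphi_i/\psi_i(h)$.*

*Proof:* See Appendix C. ∎

The proof writes the accumulated AoCI as a quadratic form in the gaps. The minimum of this form is given by the magnitude of a finite subset of the line, which was computed by Leinster and Willerton [8].

### B. The Price of Ignoring Content

For a source with states $\{0,1\}$, let $\rho=1-P_{01}-P_{10}\in(-1,1)$ be its one-step correlation.

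**Theorem 4.** *Let $M=2$. For every $P$, $p_s$ and $C_u$, some AoI-threshold policy has cost at most $2J^*$. Moreover, for fixed $p_s$ and fixed $P$ with $\rho\ge0$,*
$$\lim_{C_u\to\infty}\frac{J_b}{J^*}=\sqrt{4-10\varphi_0\varphi_1}.\tag{3}$$
*Consequently, the supremum of $J_b/J^*$ over two-state systems is exactly 2.*

*Proof:* See Appendix D. ∎

Reading the content allows a policy to make its cycles nearly equal in length. The main step of the proof limits this advantage: a cycle must either have substantial variance or use extra deliveries.

**Theorem 5.** *Let $M=3$. For every $P$, $p_s$ and $C_u$, the infimum of the cost over Bernoulli policies is at most $500J^*$.*

*Proof:* See Appendix E. ∎

We have not optimized the constant 500. Its significance is that no such constant exists for a larger alphabet.

**Theorem 6.** *For every $M$, $P$, $p_s$ and $C_u$,*
$$J_b/J^*\le5c^{1/4}+6/p_s.$$
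*For every $M\ge4$, $p_s\in(0,1]$ and $c\ge4$, there is a reversible $M$-state source with*
$$J_b/J^*\ge p_sc^{1/4}/14.$$
*Thus, for fixed $M\ge4$, $p_s$ and $\omega$, the worst-case price is $\Theta(C_u^{1/4})$ as $C_u\to\infty$.*

*Proof:* See Appendix F. ∎

Four states can form two long-lived regimes, each of which fluctuates internally and needs its own update rate. With three states, one of the two regimes would be a single state. A long stay in that state makes the AoCI large under every policy.

## IV. Numerical Results

The values below come from closed forms rather than simulation. Consider the example of [2]: an i.i.d. equiprobable binary source with $\omega=1$ and $C_u=12$. By [2], an AoCI threshold $\Omega$ is optimal. With $\ell=\Omega-1+2w$, its cost is
$$\frac12+\frac\ell2+\frac{w(2w-1)+2c}{\ell}.$$
By (1), an AoI-threshold policy with deterministic $k$ and $h=k+w$ costs
$$\frac12+\frac{3h}2+\frac{w(w-1)/2+c}{h}.$$
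Minimizing over integer thresholds gives the following table.

| $p_s$ | Zero-wait | AoI threshold | Optimal | AoI threshold / optimal |
|---|---|---|---|---|
| 1 | 14.00 | 9.00 | 7.57 | 1.19 |
| 0.5 | 16.00 | 12.75 | 10.90 | 1.17 |
| 0.25 | 20.00 | 18.50 | 16.25 | 1.14 |

Over a reliable channel, about 78% of the improvement on zero-wait is obtained without reading any content. Content matters more for an unbalanced source. For $\varphi_1=0.5$, $0.25$, $0.1$ and $0.01$, the limit (3) is $1.22$, $1.46$, $1.76$ and $1.98$, respectively.

## V. Conclusion

For irreducible aperiodic Markov sources over an erasure channel, the price of ignoring content is uniformly bounded exactly when there are at most three states. The sharp bound for two states is 2. For four or more states and a fixed channel, the worst case grows as the fourth root of the update cost.

We have not determined the best constant for three states. Nor have we determined it for the subclass of symmetric binary sources, where it lies in $[\sqrt{3/2},2]$. Our upper bounds do not cover a sensor that bases its decisions on undelivered samples.

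## Appendix

### A. Proof of Lemma 1

Suppose that slots $t+1,\dots,t+n$ contain at most $k$ changes. The values $\Delta_{t+2},\dots,\Delta_{t+n+1}$ form at most $k+1$ blocks of consecutive positive integers. By the Cauchy–Schwarz inequality,
$$\sum_{s=t+2}^{t+n+1}\Delta_s\ge\frac n2+\frac{n^2}{2(k+1)}.\tag{4}$$
Apply this to the whole horizon, with $k$ the number of deliveries. Jensen's inequality gives $\bar\Delta\ge1/(2\lambda)$.

Next, a run of $n$ equal source values contains at most one change. By (4), it contributes at least $\frac12(1+\dots+n)$. The mean position of a slot within its run tends to $\sum_i\varphi_i\sum_{j\ge0}P_{ii}^j=A$. Hence $\bar\Delta\ge A/2$. Finally, $1/(2\lambda)+c\lambda\ge\sqrt{2c}$.

### B. Proof of Lemma 2

At a delivery, let $B$ be the time since the latest change, with $B=0$ if this delivery is a change. The next gap $G$ is independent of $B$ and contributes AoCI $GB+G(G+1)/2$.

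The $j$th most recent gap is included in $B$ exactly when the last $j+1$ delivered contents agree. In steady state, therefore,
$$\mathbb EB=\sum_i\varphi_i\sum_{j\ge1}\mathbb E[Gr_i(G)](1-\bar q_i)^{j-1}.$$
The system regenerates at each change into a fixed state, so the renewal-reward theorem gives (1).

### C. Proof of Theorem 3

Condition on the delivery slots $0=s_0<\dots<s_n<T$. Put $s_{n+1}=T$ and $g_j=s_{j+1}-s_j$. Each cycle length, truncated at $T$, is the sum of the $g_j$ over a maximal run of equal delivered contents. Since the delivery slots are independent of the source,
$$\mathbb E\Big[\sum_{t=1}^T\Delta_t\,\Big|\,s_0,\dots,s_n\Big]=\frac T2+\frac12\sum_i\varphi_i\,g^{\mathsf T}H^{(i)}g.$$
Here $H^{(i)}$ is symmetric, with $H^{(i)}_{jk}=\prod_{l=j}^{k-1}r_i(g_l)$ for $j\le k$.

Fix $i$, and write $H=H^{(i)}$ and $\gamma_l=r_i(g_l)$ for $0\le l<n$. To see that $H$ is positive semidefinite, join each $l$ to $l+1$ independently with probability $\gamma_l$. Then $H$ is the expectation of a block-diagonal matrix with all-ones blocks.

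Set $\gamma_{-1}=\gamma_n=0$ and take the weights of [8],
$$\beta_j=\frac1{1+\gamma_{j-1}}+\frac1{1+\gamma_j}-1,\qquad 0\le j\le n.$$
Induction from each end gives
$$\sum_{k\le j}H_{jk}\beta_k=\frac1{1+\gamma_j},\qquad\sum_{k\ge j}H_{jk}\beta_k=\frac1{1+\gamma_{j-1}}.$$
Hence $H\beta=\mathbf 1$, and
$$\beta^{\mathsf T}H\beta=\sum_j\beta_j=1+\sum_{l<n}\psi_i(g_l)\le1+b_in+b_i'T.$$
Since $\beta^{\mathsf T}Hg=T$, the Cauchy–Schwarz inequality yields $g^{\mathsf T}Hg\ge T^2/(1+b_in+b_i'T)$. Taking expectations, applying Jensen's inequality and dividing by $T$ proves (2).

If $P$ is reversible with nonnegative eigenvalues, then $r_i(g)$ is a mixture of geometric sequences with ratios in $[0,1]$. It is therefore nonincreasing and log-convex. It follows that $\psi_i=\tanh(-\frac12\ln r_i)$ is nondecreasing and concave, with $\psi_i(0)=0$. A supporting line at $h$ has $b_i,b_i'\ge0$, and satisfies $b_i\lambda+b_i'\le\psi_i(h)/h$ whenever $\lambda\le1/h$. The resulting bound equals the AoCI part of (1) with $G\equiv h$.

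### D. Proof of Theorem 4

Label the states so that $x=\varphi_0/\varphi_1\ge1$. Define
$$\alpha_i=1-\varphi_i,\qquad K=x+\frac1x,\qquad u=\frac\rho{1-\rho},\qquad\mu=w+u>0.$$
Then $1-r_i(g)=\alpha_i(1-\rho^g)$. Also $1/\alpha_0=1+x$, $1/\alpha_1=1+1/x$ and $\sum_i\varphi_i/\alpha_i=K$.

*1) One gap.* Consider a gap $G$ of finite mean under any policy, conditionally on the history at its start. Let $y_j$ be the probability that $G\ge j$ and the sensor idles in the $j$th slot. Then
$$\Pr(G=j)=p_s\big(\Pr(G\ge j)-y_j\big).$$
Sum over $j\ge1$, first with weight 1 and then with weight $\rho^j$. Using $\sum_j\Pr(G\ge j)\rho^j=u(1-\mathbb E\rho^G)$, we obtain
$$\mathbb EG=w+\sum_jy_j,\qquad \mu(1-\mathbb E\rho^G)=w+\sum_jy_j\rho^j.\tag{5}$$

*2) One search.* A *search from $i$* starts just after any delivery of content $i$ and ends at the next change. In particular, every cycle is a search. Let $L$ be its length, with $\mathbb EL^2<\infty$, and let $G_1,\dots,G_N$ be its gaps. Write $\alpha=\alpha_i$.

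Given the history through the $k$th delivery but not its content, that delivery is a change with probability $q_k=\alpha(1-\rho^{G_k})$. By (5), each gap satisfies $\mu(1-\mathbb E\rho^G)\le\mathbb EG$. Hence
$$\mathbb E\sum_{k\le N}q_k=1,\qquad\mathbb EL\ge\mu/\alpha.\tag{6}$$

Let $m_k$ be the conditional mean remaining length if the $k$th delivery turns out not to be a change. The remainder is then itself a search, so $m_k\ge\mu/\alpha$. Revealing the $k$th content moves the conditional mean of $L$ by an increment of conditional variance $q_k(1-q_k)m_k^2$. Martingale increments are orthogonal, so
$$\operatorname{Var}L\ge\mathbb E\sum_{k\le N}q_k(1-q_k)m_k^2.\tag{7}$$
This is a version of the classical relation between variance and mean residual life [9].

*3) From searches to average cost.* Suppose that every search from $i$ satisfies $\operatorname{Var}L+2c\,\mathbb EN\ge W_i\ge0$. With $\ell_0=(K+2)\mu$, we claim that
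$$2J^*\ge1+\min_{\ell\ge\ell_0}\Big\{\frac\ell2+\frac{W_0+W_1}\ell\Big\}.\tag{8}$$

Take a policy of finite cost and replace it by zero-wait after slot $T$. Let $T'\ge T$ be the end of the cycle containing slot $T$. Let $2n$ be the expected number of cycles up to $T'$, and put $\ell=\mathbb ET'/n$.

Whether a cycle is counted is known at its start, and the starting states alternate. Thus (6) gives $\mathbb ET'\ge n\ell_0-O(1)$, that is, $1/\ell\le1/\ell_0+O(1/T)$. Apply the Cauchy–Schwarz inequality to the conditional mean cycle lengths. The expected cost up to $T'$ is then at least
$$\frac{\mathbb ET'}2+\frac{(\mathbb ET')^2}{4n}+\frac{n(W_0+W_1)}2-O(1)\ \ge\ \frac T2\Big(1+\frac\ell2+\frac{W_0+W_1}\ell\Big)-O(1).$$

Under zero-wait, the time to the next change has uniformly bounded conditional second moment. So the expected cost after slot $T$ is $O(1+\mathbb E\Delta_T)$. Finite average cost implies that $\mathbb E\Delta_T$ is bounded along a subsequence. This proves (8).

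*4) Lower bound for $\rho\ge0$.* For real $h\ge w$, consider the AoI-threshold policy whose idle time has mean $h-w$ and takes two adjacent integer values. Let $J(h)$ be its cost, and let $z(h)=\mathbb E\rho^G$ for its gap $G$. If $h=w+k+\theta$ with $k$ an integer and $0\le\theta<1$, then
$$z(h)=\frac u\mu\rho^k\big(1-\theta(1-\rho)\big)\le e^{-h/\mu}.\tag{9}$$
The inequality uses $u/\mu=1-w/\mu$ and $1-\rho\ge1/\mu$. The function $z$ is continuous, convex and nonincreasing.

For fixed $\sum_jy_j$ with $0\le y_j\le1$, the sum $\sum_jy_j\rho^j$ is largest when the earliest slots are filled first. By (5), every gap therefore has $\mathbb E\rho^G\ge z(\mathbb EG)$. Then (6) and Jensen's inequality give
$$1\le\alpha\,\mathbb EN\,\big(1-z(\mathbb EL/\mathbb EN)\big).\tag{10}$$

Let $h_0$ be the largest $h\ge w$ with $h/(1-z(h))\le\sqrt2\mu$. This ratio equals $\mu$ at $h=w$ and tends to infinity, so equality holds at $h_0$. Put $Y=1/(1-z(h_0))$. If $\mathbb EL\le\sqrt2\mu/\alpha$, then (10) forces $\mathbb EL/\mathbb EN\le h_0$. Using (10) again,
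$$\mathbb EL\le\sqrt2\mu/\alpha\quad\Longrightarrow\quad\mathbb EN\ge Y/\alpha.\tag{11}$$

Now consider an arbitrary search. Let $\sigma$ be the first $k\le N$ with $m_k\le\sqrt2\mu/\alpha$, and let $\sigma=\infty$ if there is none. Put $\kappa=\Pr(\sigma=\infty)$, so that $\kappa=\mathbb E\sum_{k\le N,\,k<\sigma}q_k$. Since $q_k\le\alpha$, (7) gives
$$\operatorname{Var}L\ge\frac{1-\alpha}{\alpha^2}\mu^2(1+\kappa).$$
The bound $q_k\le\alpha$ also gives
$$\mathbb E\min\{N,\sigma\}\ge\frac{\Pr(N\le\sigma)}\alpha,\qquad \Pr(N>\sigma)\ge(1-\alpha)(1-\kappa).$$
On $\{N>\sigma\}$, (11) applies to the remainder of the search. Therefore
$$\alpha\,\mathbb EN\ge1+(1-\alpha)(1-\kappa)(Y-1).$$
With $D=2c(Y-1)$, minimizing over $\kappa\in[0,1]$ shows that we may take
$$W_i=\frac{1-\alpha_i}{\alpha_i^2}\mu^2+\frac{2c}{\alpha_i}+\frac{1-\alpha_i}{\alpha_i}\min\Big\{\frac{\mu^2}{\alpha_i},D\Big\}.$$

Summed over $i$, the first terms give $(K^2+K-2)\mu^2$ and the second give $2(K+2)c$. Put $D'=\min\{K\mu^2/2,D\}$. The minimum for $i=0$ is at least $D'$ and has coefficient $x$. The minimum for $i=1$ is at least $D'-(K/2-1)\mu^2$ and has coefficient $1/x\le1$. Thus
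$$W_0+W_1\ge K^2\mu^2+2(K+2)c+KD'.$$
By (8), $2J^*\ge\sqrt{2(W_0+W_1)}$, and so
$$(2J^*)^2\ge2K^2\mu^2+4(K+2)c+\min\{K^2\mu^2,\,4Kc(Y-1)\}.\tag{12}$$

*5) Upper bound for $\rho\ge0$.* Since $r_i$ is nonincreasing, $\mathbb E[Gr_i(G)]\le h\,\mathbb Er_i(G)$. Also $\operatorname{Var}G\le w(w-1)+(h-w)\le h(h-1)$. Lemma 2 gives
$$J(h)\le\frac12+\frac{\operatorname{Var}G}{2h}-\frac h2+\frac{Kh}{1-z(h)}+\frac ch\le\frac{Kh}{1-z(h)}+\frac ch.\tag{13}$$
We use this bound in two ways.

First, $J(h)\le KYh+c/h$ for $h\ge h_0$, and $Yh_0=\sqrt2\mu$. Taking $h=\max\{h_0,\sqrt{c/(KY)}\}$ gives
$$J(h)^2\le2K^2\mu^2+4KcY.\tag{14}$$

Second, for $s>0$,
$$\frac{e^s-1}{s^2}\ge\frac1s+\frac12+\frac s6+\frac{s^2}{24}\ge\frac43.$$
Indeed, the middle expression is at least $3/2$ for $s\le1$, and at least $\frac12+\frac2{\sqrt6}+\frac1{24}$ for $s\ge1$. By (9) and (13), it follows that $J(h)\le K(h+h_1^2/h)$, where $h_1^2=c/K+3\mu^2/4$. If $h_1\ge w$, taking $h=h_1$ gives
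$$J(h)^2\le3K^2\mu^2+4Kc.\tag{15}$$
If $h_1<w$, then $c<Kw^2$ and $\mu<2w/\sqrt3$. Hence $J(w)^2\le(K\mu+c/w)^2\le K^2\mu^2+4Kc$, and (15) holds with $h=w$.

The smaller of the bounds (14) and (15) is at most the right side of (12). This proves the factor 2 for $\rho\ge0$.

*6) The case $\rho<0$.* Draw the idle time from two adjacent *even* integers, with mean $h-w$. The geometric number $Z$ of attempts satisfies
$$\mathbb E\rho^Z=\frac{p_s\rho}{1-(1-p_s)\rho}<0,\qquad\mathbb E[Z\rho^Z]=\frac{p_s\rho}{(1-(1-p_s)\rho)^2}<0.$$
Hence $\bar q_i\ge\alpha_i$ and $\mathbb E[Gr_i(G)]\le\varphi_ih$. The idle time has variance at most 1. By Lemma 2, the cost is at most $Kh+c/h+\frac12$, and it is at most $Kw+c/w$ when $h=w$.

For the lower bound, note that $q_k\le\alpha_i(1-\rho)=P_{i,1-i}$ and $P_{01}=P_{10}/x\le1/x$. By (6) and (7), a search from 0 has $\mathbb EN\ge x$ and
$$\operatorname{Var}L\ge(1-1/x)(1+x)^2\mu^2=(x-1)(K+2)\mu^2=:V.$$
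A search from 1 has $\mathbb EN\ge1$, and $x+1\ge K$. Thus (8) gives, for some $\ell\ge\ell_0$,
$$2J^*\ge1+\frac\ell2+\frac{V+2Kc}{\ell}.$$

If $\ell\ge2Kw$, the choice $h=\ell/(2K)$ costs at most $2J^*$. Otherwise choose $h=w$, for which $c/w\le2Kc/\ell$. Since $V\le\ell_0^2$,
$$\frac\ell2+\frac V\ell\ge\frac{\ell_0}2+\frac V{2\ell_0}=\frac\mu2(K+x+1)\ge K\mu.$$
Finally, $\varphi_0(1-\rho)=P_{10}\le1$ implies $-u\le\varphi_1\le1/K$. So $1+K\mu\ge Kw$, and the cost is again at most $2J^*$.

*7) The limit.* Fix $p_s$ and $P$ with $\rho\ge0$. Since $r_i\ge\varphi_i$, Theorem 3 applies with $b_i=\alpha_i/(1+\varphi_i)$ and $b_i'=0$. It gives $\bar\Delta\ge(K-\frac12)/\lambda$ for content-blind policies. The first bound in (13) is $(K-\frac12)h+c/h+O(1)$. Therefore $J_b\sim\sqrt{(4K-2)c}$ as $c\to\infty$.

By (12), $J^*\ge\sqrt{(K+2)c}$. Conversely, fix an integer $d\ge1$ and update exactly when $\Delta_t\ge\Omega$ and $\delta_t\ge d$, where $\Omega\ge d$. Every gap is at least $d$, so a cycle from $i$ has $\mathbb EN\le1/(\alpha_i(1-\rho^d))$. Also, $L-\Omega\ge0$ has second moment bounded uniformly in $\Omega$. The cost is therefore at most
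$$\frac\Omega2+\frac{(K+2)c}{2\Omega(1-\rho^d)}+O(1).$$
Take $\Omega=\lceil\sqrt{(K+2)c}\rceil$, let $c\to\infty$, and then let $d\to\infty$. This gives $J^*\sim\sqrt{(K+2)c}$. Since $K+2=1/(\varphi_0\varphi_1)$, (3) follows. Letting $\varphi_1\to0$ proves sharpness.

### E. Proof of Theorem 5

We first record two facts that hold for every $M$. A Bernoulli policy with delivery probability $\lambda\le p_s$ has geometric gaps. By Lemma 2,
$$J\le\frac1\lambda\Big(1+\sum_i\frac{\varphi_i}{\bar q_i}\Big)+c\lambda.\tag{16}$$
The Markov property gives $1-r_i(s+g)\ge r_i(s)(1-r_i(g))$. Multiply by $\lambda(1-\lambda)^{s+g-1}$ and sum over $s\ge0$. Since $\sum_{s\ge0}\lambda(1-\lambda)^sr_i(s)\ge1-\bar q_i$, we obtain
$$\bar q_i\ge(1-\lambda)^{g-1}(1-r_i(g))(1-\bar q_i),\qquad g\ge1.\tag{17}$$

Now let $M=3$, and let $(\bar\Delta,\lambda)$ be an operating point of an arbitrary policy. We compare it with the Bernoulli policy having the same $\lambda$. Let $*$ be a most likely state, so that $\varphi_*\ge1/3$.

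*1) The most likely state.* We show that
$$\varphi_*/\bar q_*\le\varphi_*+486\lambda\bar\Delta.\tag{18}$$
We may assume $\bar q_*<1$. Put $\xi=3\bar q_*/(1-\bar q_*)$ and $d=\lfloor1/\lambda\rfloor\ge1/(2\lambda)$. Since $(1-\lambda)^{d-1}\ge1/3$, (17) gives $1-r_*(g)\le\xi$ for $g\le d$. The function $1-r_*$ is subadditive, because $r_*(g+s)\ge r_*(g)r_*(s)$. Hence
$$1-r_*(g)\le\xi(1+2\lambda g),\qquad g\ge1.$$

Under the given policy, let $N_t$ count the deliveries in slots $t+1,\dots,t+n$. Consider the event that $X_t=*$ and one of these deliveries differs from $*$. Decompose it according to the first such delivery, measuring the first gap from $t$. The preceding bound shows that its probability is at most $\xi(\mathbb EN_t+2\lambda n)$.

If $X_t=*$ and there is no such delivery, the window contains at most one change. Apply (4) and average over $t$ along the chosen horizons. This gives
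$$\bar\Delta\ge\frac n4(\varphi_*-3\xi\lambda n).$$
Take $n=\lceil8\bar\Delta/\varphi_*\rceil\le9\bar\Delta/\varphi_*$. Then $3\xi\lambda n\ge\varphi_*/2$, so $1/\xi\le54\lambda\bar\Delta/\varphi_*^2$. Since $1/\bar q_*=1+3/\xi$, (18) follows.

*2) The other states.* We use two standard identities [10, Ch. 2]. Let $Q$ be an irreducible aperiodic chain with stationary distribution $\varphi$, and put $F_Q=\sum_{t\ge0}(Q^t-\mathbf1\varphi)$. For $i\ne j$:

- The mean hitting time from $i$ to $j$ is $((F_Q)_{jj}-(F_Q)_{ij})/\varphi_j$.
- If $\tau_Q$ is the mean commute time between $i$ and $j$, the probability of reaching $j$ from $i$ before returning to $i$ is $1/(\varphi_i\tau_Q)$.

Fix $i\ne*$ and take $j=*$. The chain delivered by the Bernoulli policy has matrix $R=\lambda P(I-(1-\lambda)P)^{-1}$. Since $I-R=(I-P)(I-(1-\lambda)P)^{-1}$, we have $F_R=\lambda F_P+(1-\lambda)(I-\mathbf1\varphi)$. The first identity gives
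$$\tau_R\le\lambda\tau_P+1/\varphi_i+1/\varphi_*.$$
The second gives $\bar q_i=1-R_{ii}\ge1/(\varphi_i\tau_R)$. Thus
$$\varphi_i/\bar q_i\le\lambda\varphi_i^2\tau_P+2\varphi_i.$$

There is only one further state. On leaving it, the source moves either to $*$ or to $i$, and one of these moves has probability at least $1/2$. In the first case, the second identity gives $\tau_P\le2/(\varphi_if_i)$. In the second case, the same identity applied from $*$ gives $\tau_P\le2/(\varphi_*f_*)$. Since $\varphi_i\le\varphi_*$, either case yields $\varphi_i^2\tau_P\le2A$. Hence
$$\varphi_i/\bar q_i\le2\lambda A+2\varphi_i.\tag{19}$$

By (16), (18), (19) and Lemma 1, the Bernoulli policy costs at most
$$3/\lambda+486\bar\Delta+4A+c\lambda\le500\bar\Delta+c\lambda.$$
This is at most 500 times the cost of the given policy.

### F. Proof of Theorem 6

*1) Upper bound.* Taking $g=1$ in (17) gives $1/\bar q_i\le1+1/f_i$. Since $A\ge1$, the right side of (16) is at most $3A/\lambda+c\lambda$. Minimizing over $\lambda\le p_s$ gives
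$$J_b\le2\sqrt{3Ac}+3Aw.$$
By Lemma 1, $A\le2J^*$ and $\sqrt c\le J^*/\sqrt2$. Hence $J_b\le(5c^{1/4}+6w)J^*$.

*2) The source.* Put $\epsilon=c^{-1/2}\le1/2$ and $\eta=p_s\epsilon^4$. Divide the states into two regimes. Regime 1 is $\{0,1\}$, with distribution $(1-\epsilon^2,\epsilon^2)$. Regime 2 consists of the other $M-2\ge2$ states, with the uniform distribution.

In each slot, with probability $\eta$, the regime is redrawn, and regime 1 is chosen with probability $\epsilon$. Otherwise the regime is kept. The state is then drawn afresh from the distribution of the current regime. This chain is irreducible, aperiodic and reversible, and regime 1 has stationary probability $\epsilon$.

*3) Content-blind policies.* We have $\varphi_0\ge\epsilon/2$ and $r_0(g)\ge(1-\eta)^g(1-\epsilon^2)$. Thus $\psi_0(g)\le\epsilon^2+\epsilon^4g$. Keep only state 0 in the sum in (2), and put $y=\epsilon^2\lambda+\epsilon^4$. Then $c\lambda=\epsilon^{-4}y-1$, so
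$$J_b\ge\frac12+\inf_{y>0}\Big\{\frac\epsilon{4y}+\frac y{\epsilon^4}-1\Big\}=c^{3/4}-\frac12\ge\frac{c^{3/4}}2.$$

*4) A content-aware policy.* Say that the destination is in mode $j$ when its latest delivered content belongs to regime $j$. Update in every slot in mode 1, and with probability $\epsilon$ in mode 2.

Let $v_t$ be the probability that slot $t$ begins in mode 1 while $X_t$ is in regime 2. For this to happen in slot $t+1$, either the regime was just redrawn, or it also happened in slot $t$ and that update failed. Hence $v_1\le\eta$ and $v_{t+1}\le\eta+(1-p_s)v_t$, which gives $v_t\le\epsilon^4$. Mode 1 therefore has probability at most $2\epsilon$, and the delivery rate is at most $3\epsilon$.

Given the entire past, a slot produces a change with probability at least $p_s\epsilon^2$ in mode 1, and at least $p_s\epsilon/2$ in mode 2. The mode is constant within a cycle. So the mean remaining cycle length, counting the current slot, is at most $w/\epsilon^2$ or $2w/\epsilon$, respectively.

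Over any initial part of a cycle, the sum of the AoCI values is at most the sum of these remaining lengths. Therefore
$$J^*\le2\epsilon\frac w{\epsilon^2}+\frac{2w}\epsilon+3\epsilon c\le7w\sqrt c.$$
Combining this with the bound on $J_b$ gives $J_b/J^*\ge p_sc^{1/4}/14$.
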